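\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Cluster synchronization of voltage-coupled nonlinear systems\\ on time-varying graphs: The exact connectivity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

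\begin{abstract}
Contraction and passivity methods guarantee that the clusters of a heterogeneous network synchronize once the graph is connected strongly enough, but they do not say how much connectivity is really needed. We determine this amount for nonlinear nodes that are diffusively coupled through one scalar variable, the voltage, and whose other variables contract when the voltage is clamped. The networks are undirected, have any size, satisfy cluster-input-equivalence, and may have time-varying nonnegative weights and time-varying cluster inputs. For a finite family of node models, at least one of them locally active, the threshold is
\[
\lambda^*=\inf_{1<p<\infty}\ \frac{p^2}{4(p-1)}\ \max_F\theta_F(p),
\]
where $\theta_F(p)$ is an $L^p$ logarithmic norm of a single clamped node with model $F$. Above $\lambda^*$, all bounded solutions of all such networks synchronize in clusters, exponentially and uniformly in the size of the network. Below $\lambda^*$, some finite network with periodic weights and inputs has a periodic solution that is not synchronized. The threshold is $1$ for FitzHugh-Nagumo neurons with arbitrary heterogeneous parameters and $3$ for the standard Hindmarsh-Rose neuron. In general the best exponent is not $2$. The optimal passivity bound can exceed the threshold by an arbitrarily large factor, and a mixture of two models can need more connectivity than either model alone.
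\end{abstract}

\section{Introduction}

Neurons joined by gap junctions, cardiac and pancreatic cells, and resistively coupled circuits all interact through differences of a single variable. When the units are not all alike, such a network may split into groups that are synchronized internally but not with one another. This behavior is known as cluster synchronization. A partition supports it when the nodes of each cluster receive the same total weight from every other cluster, a property called cluster-input-equivalence \cite{Belykh08,Schaub}. The local stability of a given cluster state can be tested by linearization \cite{Sorrentino}. To know that the clusters form from every initial state, one needs a global criterion.

Global criteria usually compare a measure of graph connectivity with a number computed from the node dynamics. They have been derived from quadratic Lyapunov functions \cite{WuChua,BBH,LuLiuChen}, from semipassivity \cite{PN,Steur}, from incremental passivity \cite{StanSep,SAS}, and from contraction theory \cite{LS,Arcak}, and several of them allow time-varying weights \cite{BBH,JKL}. Our starting point is the theorem of Aminzare, Dey, Davison, and Leonard \cite{ADDL}. It proves cluster synchronization when all node Jacobians, shifted by the connectivity within and between clusters, contract in one weighted Euclidean norm. The stated motivation of that work is that the available conditions are too loose to determine what a network will do. Non-Euclidean norms are a natural way to tighten them. For identical nodes, Aminzare and Sontag \cite{AS} obtained $L^p$ criteria on special graphs and left general graphs open, and Jafarpour, Cisneros-Velarde, and Bullo \cite{JCB} proposed $L^p$ conditions based on semi-contraction.

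These results give sufficient conditions, and each leaves open whether a better Lyapunov function would lower the bound. Converse passivity theorems \cite{CH,KvdS} do not settle the matter. They test a system against all passive environments, whereas a diffusive network is a very special one. Indeed, we shall see that for nonlinear nodes passivity does not give the right threshold.

This paper finds the exact threshold for nodes that are coupled through one variable and contract when that variable is clamped. Exactness refers to the class of all undirected cluster-input-equivalent networks with time-varying weights and cluster inputs, and it requires one node model to be locally active, as is any model with a linearly unstable equilibrium. There are two parts. First, we prove an $L^p$ criterion for every $1<p<\infty$ and every such network, in which connectivity is discounted by the factor $4(p-1)/p^2$. This part applies in particular to the constant graphs of \cite{ADDL}. Second, we show that these criteria are complete. If each of them fails strictly, then some finite periodic network fails to synchronize. Hence no method can give a lower threshold for this class. The second part uses time-varying weights in an essential way (Remark~\ref{rem:scope}).

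Section~\ref{sec:review} fixes notation and recalls the Euclidean criterion. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:reduction} reduces the computation of the threshold to pairs of models and, for a class of planar nodes, to matrix measures. Section~\ref{sec:app} evaluates it for neuronal oscillators and gives examples in which $p\neq2$ is needed.

\section{Contraction and Cluster Synchronization: Review}\label{sec:review}

For $1<p<\infty$ and $x\in\R$ we write
\[
\phi_p(x)=|x|^{p-1}\sgn x,\qquad \kappa_p=\frac{4(p-1)}{p^2}.
\]
Thus $0<\kappa_p\le1$, with equality only for $p=2$. The mean of a periodic function is denoted by $\avg{\cdot}$.

\begin{definition}[Logarithmic norm]
The logarithmic norm of a bounded linear operator $T$ on a normed space is $\mu[T]=\lim_{h\to0^+}(\|I+hT\|-1)/h$. We write $\mu_p$ when the norm is an $L^p$ norm, and $\mu_{p,Q}[T]=\mu_p[QTQ^{-1}]$.
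\end{definition}

By Lumer's formula \cite{Lumer}, for $1<p<\infty$,
\begin{equation}\label{eq:lumer}
\mu_p[T]=\sup_{v\ne0}\frac{\int\phi_p(v)\,Tv}{\int|v|^p},
\end{equation}
where the integrals are sums in finite dimensions.

A \emph{node model} is a pair $F=(f,g)$ of $C^2$ maps, with values in $\R$ and $\R^m$, defined on a neighborhood of $U\times Z$. Here $U\subset\R$ is an open interval and $Z\subset\R^m$ is nonempty, closed, and convex. The data $m,U,Z$ may depend on $F$. The state of a node is $X=(y,z)\in U\times Z$, and we call $y$ the voltage. We write $J_F$ for the Jacobian of $F$ and $D=\diag(1,0,\dots,0)$.

Let $\FF$ be a finite set of node models. A \emph{network} over $\FF$ consists of $N$ nodes, partitioned into clusters $\Cl_1,\dots,\Cl_K$ of sizes $c_1,\dots,c_K$, with dynamics
\begin{equation}\label{eq:net}
\begin{aligned}
\dot y^i&=f_r(y^i,z^i)+I_r(t)+\sum_{j=1}^N\gamma^{ij}(t)\,(y^j-y^i),\\
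\dot z^i&=g_r(y^i,z^i),
\end{aligned}
\qquad i\in\Cl_r .
\end{equation}
Here $F_r=(f_r,g_r)\in\FF$, and several clusters may share a model. The inputs $I_r$ and the weights $\gamma^{ij}=\gamma^{ji}\ge0$ are measurable and locally bounded. We always require \emph{cluster-input-equivalence}: at each time, and for all $r\ne s$,
\begin{equation}\label{eq:cie}
\sum_{j\in\Cl_s}\gamma^{ij}\quad\text{has the same value for all } i\in\Cl_r .
\end{equation}
The Laplacian $\LL(t)$ is defined by $(\LL u)_i=\sum_j\gamma^{ij}(u_i-u_j)$.

\begin{definition}[Cluster synchronization]
A solution of \eqref{eq:net} is \emph{bounded} if each $X^i$ stays in a compact subset of its state space for $t\geq0$. It \emph{synchronizes in clusters} if $X^i(t)-X^j(t)\to0$ whenever $i$ and $j$ lie in the same cluster. We measure the error by
\[
E_p(t)=\Big(\sum_{r=1}^K\frac1{c_r}\sum_{i,j\in\Cl_r}|X^i(t)-X^j(t)|^p\Big)^{1/p}.
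\]
\end{definition}

\begin{definition}[Connectivity]
Let $\lambda=(\lambda_F)_{F\in\FF}$ be positive numbers. A network is \emph{$\lambda$-connected} if, at each time,
\begin{equation}\label{eq:conn}
w^T\LL w\ \ge\ \sum_{r=1}^K\lambda_{F_r}\sum_{i\in\Cl_r}w_i^2
\end{equation}
for every $w\in\R^N$ whose sum over each cluster is zero. A single number $\lambda$ stands for the choice $\lambda_F=\lambda$ for all $F$.
\end{definition}

Let $\lambda^{(2)}_{\Cl_r}$ be the algebraic connectivity of the subgraph on $\Cl_r$, and let $\bar\lambda^{(2)}$ be that of the graph formed by the edges between clusters. Splitting $\LL$ accordingly shows that \eqref{eq:conn} holds if $\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)}\ge\lambda_{F_r}$ for all $r$. It also holds if the whole graph has algebraic connectivity at least $\max_F\lambda_F$. In the present setting the Euclidean criterion reads as follows.

\begin{proposition}[Theorem 1 of \cite{ADDL}, specialized]\label{prop:ADDL}
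Let the weights be constant and let all nodes have the same state space. Suppose that a positive definite matrix $P$, with $P^2D+DP^2$ positive semidefinite, satisfies
\[
\max_r\ \sup_X\ \mu_{2,P}\Big[J_{F_r}(X)-\big(\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)}\big)D\Big]<0 .
\]
Then every solution that remains in the state space synchronizes in clusters.
\end{proposition}

\section{Main Result: The Exact Threshold}\label{sec:main}

We make one standing assumption on the nodes.

\begin{assumption}[Contraction under voltage clamp]\label{ass}
For every $F\in\FF$ and every compact interval $U_0\subset U$:
\begin{enumerate}
\item $Z$ is forward invariant for $\dot z=g(y(t),z)$ whenever $y$ is measurable with values in $U_0$;
\item there are $\nu>0$ and a norm on $\R^m$ such that $\mu[g_z(y,z)]\le-\nu$ on $U_0\times Z$.
\end{enumerate}
\end{assumption}

Subscripts $y$ and $z$ on $f$ and $g$ denote partial derivatives. The assumption holds for the FitzHugh-Nagumo and Hindmarsh-Rose models. It also holds, with $Z=[0,1]^m$, for models with voltage-dependent gating variables, such as those of Hodgkin-Huxley and Morris-Lecar.

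We call a solution of $\dot z=g(y(t),z)$ in $Z$ a \emph{response} to $y$. If $y$ takes values in $U_0$, then any two responses approach each other like $e^{-\nu t}$, and the intersection of $Z$ with any large ball about a fixed point of $Z$ is forward invariant. In particular, a periodic $y$ has a unique periodic response, and a constant $y$ has a unique constant response.

Let $y$ and $v$ be measurable and periodic with a common period, where $v$ is bounded and $y$ takes values in a compact subset of $U$. Along $y$ and its periodic response, define
\begin{equation}\label{eq:T}
T_yv=f_y\,v+f_z\,\zeta,\qquad\text{where $\zeta$ is the periodic solution of }\ \dot\zeta=g_z\,\zeta+g_y\,v .
\end{equation}
This is the first-order change in the intrinsic current $f$ when the clamped voltage is perturbed in the direction $v$. The operator $T_y$ is bounded on each $L^p$ space of functions with the given period.

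\begin{definition}[Clamp index]
The \emph{clamp index} of $F$ is
\begin{equation}\label{eq:theta}
\theta_F(p)=\sup_y\mu_p[T_y]=\sup_{y,\ v\neq0}\frac{\avg{\phi_p(v)\,T_yv}}{\avg{|v|^p}}\ \in(-\infty,\infty],
\end{equation}
where all periods are allowed.
\end{definition}

The number $\theta_F(2)$ is the differential form of the shortage of incremental passivity used in \cite{StanSep,SAS}. We call $\max_F\theta_F(2)$ the \emph{passivity bound}.

For a constant voltage $y_0$, the operator $T_{y_0}$ has the transfer function $\widehat T_{y_0}(s)=f_y+f_z(sI-g_z)^{-1}g_y$. Following Chua \cite{Chua}, we call $F$ \emph{locally active} if $\re\widehat T_{y_0}(\mathrm i\omega)>0$ for some $y_0\in U$ and some real $\omega$. This is the case whenever some constant input gives the isolated node an equilibrium with an eigenvalue $s$ such that $\re s>0$. Indeed, $g_z$ is Hurwitz, so $\widehat T_{y_0}(s)=s$, and the maximum principle applies to the bounded harmonic function $\re\widehat T_{y_0}$ on the right half-plane. Taking $v=\cos\omega t$ in \eqref{eq:theta}, and noting that $\avg{\phi_p(\cos\omega t)\sin\omega t}=0$, we obtain
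\begin{equation}\label{eq:lower}
\theta_F(p)\ \ge\ \sup_{y_0,\,\omega}\ \re\widehat T_{y_0}(\mathrm i\omega)\qquad\text{for all }p .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\FF$ be a finite set of node models satisfying Assumption~\ref{ass}, and let $\lambda=(\lambda_F)_{F\in\FF}$ be positive.
\begin{enumerate}
\item[\rm(i)] Suppose that some $p\in(1,\infty)$ satisfies $\theta_F(p)<\kappa_p\lambda_F$ for all $F\in\FF$. Choose a compact subset of the state space of each model. Then there are $C,\sigma>0$ such that, in every $\lambda$-connected network, every solution that stays in these sets satisfies
\[
E_p(t)\le Ce^{-\sigma t}E_p(0),\qquad t\ge0 .
\]
The constants do not depend on $N$, the partition, the weights, or the inputs.
\item[\rm(ii)] Suppose that some model in $\FF$ is locally active, and that for every $p\in(1,\infty)$ some $F\in\FF$ satisfies $\theta_F(p)>\kappa_p\lambda_F$. Then there is a $\lambda$-connected network, with clusters of size two and with continuous periodic weights and inputs, that has a periodic solution which does not synchronize in clusters. There is also such a network with a synchronized periodic solution that has a transverse Floquet multiplier larger than one. If $\lambda$ is a single number, both networks can be chosen with $\bar\lambda^{(2)}(t)\ge\lambda$ for all $t$.
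\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\FF$ satisfy Assumption~\ref{ass} and contain a locally active model, and put
\begin{equation}\label{eq:star}
\lambda^*(\FF)=\inf_{1<p<\infty}\ \frac{p^2}{4(p-1)}\ \max_{F\in\FF}\theta_F(p).
\end{equation}
Then $0<\lambda^*\le\infty$. The statement ``every bounded solution of every $\lambda$-connected network over $\FF$ synchronizes in clusters'' is true for $\lambda>\lambda^*$ and false for $0<\lambda<\lambda^*$.
\end{corollary}

The corollary is immediate from the theorem and \eqref{eq:lower}. By the last sentence of the theorem, the threshold is the same if connectivity is measured by $\min_r\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)}$, as in Proposition~\ref{prop:ADDL}, or by the algebraic connectivity of the whole graph. Since synchrony already fails in the linearization below $\lambda^*$, asking only for linear stability would not lower the threshold.

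\begin{remark}\label{rem:scope}
We make no claim at $\lambda=\lambda^*$, and a particular network may synchronize below $\lambda^*$. Moreover, part (ii) is false if only constant weights are allowed. For the linear model $f=y-z$, $g=4y-2z$, the matrix $J_F-\lambda D$ is Hurwitz for all $\lambda\ge0$, so every constant network synchronizes in clusters. On the other hand, \eqref{eq:lower} gives $\lambda^*\ge1$.
\end{remark}

\subsection{Sufficiency}

Part (i) rests on two lemmas, one about the graph and one about the nodes. The constant $\kappa_p$ in the first is that of the Stroock-Varopoulos inequality \cite{Stroock,Varopoulos}. That inequality alone does not suffice, because \eqref{eq:conn} applies only to vectors with zero cluster sums, and taking powers destroys this property. We restore it by mapping the nodes into a Hilbert space.

\begin{lemma}\label{lem:poincare}
Let $\LL$ satisfy \eqref{eq:cie} and \eqref{eq:conn}, and let $1<p<\infty$. For $u\in\R^N$ put
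\[
V_r(u)=\frac1{c_r}\sum_{i,j\in\Cl_r}|u_i-u_j|^p,\qquad
\Phi_i(u)=\frac1{c_r}\sum_{j\in\Cl_r}\phi_p(u_i-u_j)\quad(i\in\Cl_r).
\]
Then $2\,\Phi(u)^T\LL u\ge\kappa_p\sum_r\lambda_{F_r}V_r(u)$.
\end{lemma}

\begin{proof}
Let $\psi(x)=|x|^{p/2}\sgn x$. Then $\psi$ is locally absolutely continuous and $\kappa_p(\psi')^2=\phi_p'$.

\emph{The embedding.} Let $(\Omega,\pi)$ be a finite probability space. For an antisymmetric function $G$ on $\Omega\times\Omega$, put $\bar G(\omega)=\E_{\omega'}G(\omega,\omega')$. Then $\bar G$ has mean zero, and
\[
G_0(\omega,\omega')=G(\omega,\omega')-\bar G(\omega)+\bar G(\omega')
\]
has mean zero in each variable. Hence $\|G\|^2=\|G_0\|^2+2\|\bar G\|^2$ in $L^2(\pi\otimes\pi)$. It follows that
\[
\mathcal JG(\omega,\omega')=G_0(\omega,\omega')+\sqrt2\,\bar G(\omega)
\]
defines a linear isometry $\mathcal J$, and that $\mathcal JG$ has mean zero in $\omega$ for each $\omega'$.

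Given $a:\Omega\to\R$, let $G_a(\omega,\omega')=\psi(a(\omega)-a(\omega'))$. Say that $\iota:(0,1)\to\Omega$ \emph{sorts} $a$ if it carries Lebesgue measure to $\pi$ and $a\circ\iota$ is nondecreasing. For such an $\iota$, define
\[
\xi_a(\omega)=\mathcal JG_a(\omega,\iota(\cdot))\in L^2(0,1).
\]
The number $\mathcal JG_a(\omega,\omega')$ depends only on $a(\omega)$, $a(\omega')$, and the law of $a$, while $a\circ\iota$ is almost everywhere the quantile function of that law. So $\xi_a(\omega)$ depends only on $a(\omega)$ and the law of $a$. Furthermore,
\begin{equation}\label{eq:xi}
\E\,\xi_a=0,\qquad \E\|\xi_a\|^2=\|G_a\|^2,\qquad \E\|\xi_a-\xi_{a'}\|^2=\|G_a-G_{a'}\|^2,
\end{equation}
where the last identity holds whenever one map $\iota$ sorts both $a$ and $a'$.

Apply this construction to $u$ on each cluster, with the uniform measure. We obtain vectors $\xi_i\in L^2(0,1)$ with $\sum_{i\in\Cl_r}\xi_i=0$ and $\sum_{i\in\Cl_r}\|\xi_i\|^2=V_r$. Using \eqref{eq:conn} in each coordinate of an orthonormal basis gives
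\begin{equation}\label{eq:gap}
\sum_r\lambda_{F_r}V_r\le\frac12\sum_{i,j}\gamma^{ij}\|\xi_i-\xi_j\|^2 .
\end{equation}

\emph{The edge estimate.} Add loops $\gamma^{ii}\ge0$ so that \eqref{eq:cie} also holds for $r=s$. This does not change $\LL$. Fix $r,s$ such that $\Omega=\{(i,j)\in\Cl_r\times\Cl_s:\gamma^{ij}>0\}$ is nonempty, and let $\pi(i,j)$ be proportional to $\gamma^{ij}$. By \eqref{eq:cie} and the symmetry of the weights, both marginals of $\pi$ are uniform. Put $a^\tau(i,j)=(1-\tau)u_i+\tau u_j$ for $0\le\tau\le1$. The laws of $a^0$ and $a^1$ are those of $u$ on $\Cl_r$ and on $\Cl_s$. Therefore $\xi_{a^0}(i,j)=\xi_i$ and $\xi_{a^1}(i,j)=\xi_j$.

Since $a^\tau$ is affine in $\tau$, we can cut $[0,1]$ into finitely many closed intervals, on each of which a single $\iota$ sorts $a^\tau$. By \eqref{eq:xi}, the triangle inequality, and the Cauchy-Schwarz inequality,
\[
\E\|\xi_i-\xi_j\|^2\le\Big(\int_0^1\|\partial_\tau G_{a^\tau}\|\,d\tau\Big)^2\le\int_0^1\|\partial_\tau G_{a^\tau}\|^2\,d\tau .
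\]
For $(i,j),(i',j')\in\Omega$, write $d_0=u_i-u_{i'}$ and $d_1=u_j-u_{j'}$. Then
\[
\kappa_p\int_0^1\big(\partial_\tau\psi((1-\tau)d_0+\tau d_1)\big)^2d\tau=(d_0-d_1)\big(\phi_p(d_0)-\phi_p(d_1)\big).
\]
Here $d_0-d_1=(u_i-u_j)-(u_{i'}-u_{j'})$, and the last factor changes sign when the two pairs are exchanged. Averaging over both pairs, and using the uniform marginals once more, we find
\[
\kappa_p\,\E\|\xi_i-\xi_j\|^2\le2\,\E\big[(u_i-u_j)(\Phi_i-\Phi_j)\big].
\]
Multiply by $\sum_\Omega\gamma^{ij}$ and sum over $r$ and $s$. Together with \eqref{eq:gap}, this gives
\[
\kappa_p\sum_r\lambda_{F_r}V_r\le\sum_{i,j}\gamma^{ij}(u_i-u_j)(\Phi_i-\Phi_j)=2\,\Phi^T\LL u .\qedhere
\]
\end{proof}

The second lemma passes from periodic linearized signals to pairs of actual trajectories.

\begin{lemma}\label{lem:pair}
Let $\theta>\theta_F(p)$ and let $B\subset U\times Z$ be compact. There are $C,\nu>0$ and $\sigma_0\in(0,\nu/2]$ with the following property. Let $y,y'$ be continuous and let $z,z'$ be responses to them, with $(y,z)$ and $(y',z')$ in $B$. Put $v=y-y'$ and $\Delta=|z(0)-z'(0)|$. Then, for $0<\sigma\le\sigma_0$ and $t\ge0$,
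\begin{align}
\int_0^te^{p\sigma s}\phi_p(v)\big(f(y,z)-f(y',z')\big)ds&\le\int_0^t\big(\theta+Ce^{-\nu s/4}\big)e^{p\sigma s}|v|^p\,ds+C\Delta^p,\label{eq:pair1}\\
|z(t)-z'(t)|&\le Ce^{-\nu t}\Delta+C\int_0^te^{-\nu(t-s)}|v(s)|\,ds.\label{eq:pair2}
\end{align}
\end{lemma}

\begin{proof}
Choose a compact interval $U_0\subset U$ with $B\subset U_0\times Z$, and take $\nu$ from Assumption~\ref{ass}. Fix $y_\circ\in U_0$, with constant response $z_\circ$. For $\alpha\in[0,1]$ put $y_\alpha=y'+\alpha v$. Let $z_\alpha$ and $\tilde z_\alpha$ be the responses to $y_\alpha$ that start from $z'(0)+\alpha(z(0)-z'(0))$ and from $z_\circ$, respectively. They stay in a compact convex set that depends only on $B$, and $|z_\alpha(s)-\tilde z_\alpha(s)|\le Ce^{-\nu s}$.

Let $\Psi(s,s')$ be the transition matrix of $g_z$ along $(y_\alpha,z_\alpha)$, so that $\|\Psi(s,s')\|\le Ce^{-\nu(s-s')}$. The variation of constants formula for $\partial_\alpha z_\alpha$ gives \eqref{eq:pair2}. It also gives
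\[
\partial_\alpha f(y_\alpha,z_\alpha)(s)=a(s)v(s)+\int_0^sk(s,s')v(s')\,ds'+O(e^{-\nu s}\Delta),
\]
where $a=f_y$ and $k(s,s')=f_z(s)\Psi(s,s')g_y(s')$. Let $\tilde a,\tilde\Psi,\tilde k$ be the same quantities along $(y_\alpha,\tilde z_\alpha)$. Duhamel's formula gives $\|\Psi(s,s')-\tilde\Psi(s,s')\|\le Ce^{-\nu s}$, and hence
\[
|a(s)-\tilde a(s)|+|k(s,s')-\tilde k(s,s')|\le Ce^{-\nu s}.
\]

Write $\tilde Tw(s)=\tilde a(s)w(s)+\int_0^s\tilde k(s,s')w(s')\,ds'$. We claim that, for bounded $w$,
\begin{equation}\label{eq:causal}
\int_0^t\phi_p(w)\,\tilde Tw\,ds\le\theta_F(p)\int_0^t|w|^p\,ds .
\end{equation}
To see this, extend $(y_\alpha,w)$ from $[0,t]$ by the constant $(y_\circ,0)$ on $(t,\tau)$, and then $\tau$-periodically. The periodic pair $(z,\zeta)$ in \eqref{eq:T} is bounded uniformly in $\tau$, and it relaxes toward $(z_\circ,0)$ on $(t,\tau)$. So its value at time $0$ tends to $(z_\circ,0)$ as $\tau\to\infty$, and \eqref{eq:causal} follows from \eqref{eq:theta} in the limit.

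Now take $w(s)=e^{\sigma s}v(s)$ with $\sigma\le\nu/2$. Then $e^{\sigma s}\partial_\alpha f=\tilde Tw+R_1+R_2$, where
\[
R_1(s)=\int_0^s\tilde k(s,s')\big(e^{\sigma(s-s')}-1\big)w(s')\,ds',\qquad
|R_2(s)|\le Ce^{-\nu s/2}\Big(|w(s)|+\int_0^s|w|+\Delta\Big).
\]
Young's convolution inequality gives $\|R_1\|_{L^p(0,t)}\le C\sigma\|w\|_{L^p(0,t)}$. Choose $\sigma_0$ with $C\sigma_0\le\theta-\theta_F(p)$. By the inequalities of Young and H\"older,
\[
|w(s)|^{p-1}|R_2(s)|\le Ce^{-\nu s/2}\Big(|w(s)|^p+s^{p-1}\int_0^s|w|^p+\Delta^p\Big).
\]
The integral of the right side over $[0,t]$ is at most $C\int_0^te^{-\nu s/4}|w|^p\,ds+C\Delta^p$. Adding these bounds to \eqref{eq:causal} and integrating over $\alpha$ proves \eqref{eq:pair1}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(i).}
Choose $\theta'_F\in(\theta_F(p),\kappa_p\lambda_F)$ and apply Lemma~\ref{lem:pair} to each model. Let $\nu$ be the smallest of the resulting rates. Take $\sigma>0$ below each $\sigma_0$, and such that $\theta'_F+\sigma\le\kappa_p\lambda_F$ for all $F$. Let $y=(y^1,\dots,y^N)$ and $V=\sum_rV_r(y)$. The inputs cancel within each cluster, so almost everywhere
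\[
\dot V=p\sum_r\frac1{c_r}\sum_{i,j\in\Cl_r}\phi_p(y^i-y^j)\big(f_r(X^i)-f_r(X^j)\big)-2p\,\Phi(y)^T\LL(t)y .
\]
Put $W_r=e^{p\sigma t}V_r$ and $W=\sum_rW_r$. Lemma~\ref{lem:poincare} and \eqref{eq:pair1} give
\[
W(t)\le CE_p(0)^p+p\sum_r\big(\sigma+\theta'_{F_r}-\kappa_p\lambda_{F_r}\big)\int_0^tW_r\,ds+C\int_0^te^{-\nu s/4}W\,ds .
\]
The middle term is nonpositive. Since $e^{-\nu s/4}$ is integrable, Gronwall's inequality yields $V(t)^{1/p}\le Ce^{-\sigma t}E_p(0)$. By \eqref{eq:pair2} and Minkowski's inequality, the differences $z^i-z^j$ obey the same bound. No constant in this argument depends on the network. \qed

\subsection{Necessity}

For part (ii) we prescribe the voltages first and then look for a graph that sustains them. Diffusive edges carry current only from higher to lower values. The next lemma, an infinitesimal form of the majorization theorem of Hardy, Littlewood, and P\'olya \cite{HLP}, says that this is the only constraint. A nonempty proper subset $S\subset\{1,\dots,N\}$ is an \emph{upper set} of $u\in\R^N$ if $u_i\ge u_j$ for all $i\in S$ and $j\notin S$.

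\begin{lemma}\label{lem:flow}
Let $N\geq2$, and let $u,b:\R\to\R^N$ be continuous and $\tau$-periodic, with $\sum_ib_i=0$. Suppose that
\begin{equation}\label{eq:upper}
\sum_{i\in S}b_i(t)>0\qquad\text{for every $t$ and every upper set $S$ of $u(t)$.}
\end{equation}
Then $\LL_1(t)u(t)=b(t)$ for a continuous $\tau$-periodic Laplacian $\LL_1$ with nonnegative symmetric weights. Moreover, \eqref{eq:upper} persists under uniformly small changes of $b$.
\end{lemma}

\begin{proof}
Fix $t$. The vector $u(t)$ is not constant, since otherwise a set and its complement would both be upper sets. Hence the vectors $e_{ij}=(u_i-u_j)(e_i-e_j)$, $i<j$, span $\mathbf 1^\perp$. Note that $\LL u=\sum_{i<j}\gamma^{ij}e_{ij}$.

Suppose that $\varphi\in\mathbf 1^\perp$ is nonzero and $\varphi^Te_{ij}\ge0$ for all $i<j$. Every nonempty proper set $\{i:\varphi_i>x\}$ is then an upper set, so
\[
\varphi^Tb=\int_{\min\varphi}^{\max\varphi}\ \sum_{i:\,\varphi_i>x}b_i\ dx>0 .
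\]
By separation, $b(t)$ lies in the interior, relative to $\mathbf 1^\perp$, of the cone generated by the $e_{ij}$. It is therefore a combination of them with strictly positive coefficients. At nearby times the $e_{ij}$ still span $\mathbf 1^\perp$, and the least-norm correction of these coefficients gives a continuous positive solution. A partition of unity on $\R/\tau\mathbb Z$ joins the local solutions. The last assertion holds because, for each $S$, the times in $[0,\tau]$ at which $S$ is an upper set form a compact set.
\end{proof}

Condition \eqref{eq:upper} asks for a positive current through every level, whereas the hypothesis of part (ii) provides only one positive moment for each $p$. The following lemma bridges this gap by mixing many amplitudes. It is in the spirit of P\'olya's theorem on positive forms \cite{HLP}, and of the result of Aubrun and Nechita \cite{AN} that $\ell^p$ norms govern catalytic majorization.

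\begin{lemma}\label{lem:mix}
Let $\mathcal H$ be a family of continuous functions on $[0,\infty)$ that vanish on $[1,\infty)$, and let $0<x_*<1$. Put
\[
\hat h(q)=\int_0^1x^{q-1}h(x)\,dx=\int_0^\infty e^{-q\eta}h(e^{-\eta})\,d\eta .
\]
Suppose that
\begin{enumerate}
\item[\rm(a)] for every $q>0$, some $h\in\mathcal H$ has $\hat h(q)>0$;
\item[\rm(b)] some $h_-\in\mathcal H$ has $h_-(0)>0$;
\item[\rm(c)] some $h_+\in\mathcal H$ is positive on $[x_*,1)$.
\end{enumerate}
Then there is a finite list of pairs $(h_k,\beta_k)\in\mathcal H\times(0,1]$, with repetitions allowed, such that
\[
\sum_k\beta_k\,h_k(x/\beta_k)>0\quad\text{for }0\le x\le x_*,\qquad\text{and}\qquad h_k=h_+\ \text{ whenever }\beta_k\ge x_* .
\]
\end{lemma}

\begin{proof}
As $q\to0$, the quantity $q\int_0^\infty e^{-q\eta}h_-(xe^{-\eta})\,d\eta$ tends to $h_-(0)$, uniformly for $x\in[0,1]$. So we can fix $q_->0$ with
\begin{equation}\label{eq:qminus}
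\min_{0\le x\le1}\int_0^\infty e^{-q_-\eta}h_-(xe^{-\eta})\,d\eta>0 .
\end{equation}
Next, we can fix $q_+>q_-$ with
\begin{equation}\label{eq:qplus}
\int_0^\ell e^{-q_+\eta}h_+(e^{-\eta})\,d\eta>0\qquad\text{for all }0<\ell\le\infty .
\end{equation}
Indeed, put $\varepsilon=-\log x_*$. For $\ell\le\varepsilon$ the integrand is positive. For $\ell>\varepsilon$ the integral is at least
\[
e^{-q_+\varepsilon/2}\int_0^{\varepsilon/2}h_+(e^{-\eta})\,d\eta-\|h_+\|_\infty\,e^{-q_+\varepsilon}/q_+,
\]
which is positive for large $q_+$.

In particular, $\hat h_-(q_-)>0$ and $\hat h_+(q_+)>0$. By (a) and compactness, there are $h^1,\dots,h^J\in\mathcal H$ and a continuous partition of unity $\chi_1,\dots,\chi_J$ on $[q_-,q_+]$ such that
\begin{equation}\label{eq:pou}
\min_{q_-\le q\le q_+}\ \sum_j\chi_j(q)\,\hat h^j(q)>0,
\end{equation}
with $h^1=h_-$, $h^J=h_+$, and $\chi_1(q_-)=\chi_J(q_+)=1$.

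Let $R>\varepsilon$. Let $q(s)$ equal $q_-$ for $s\le-2R$ and $q_+$ for $s\ge-R$, and let it be affine in between. Put $w(s)=\exp(-\int_0^sq)$ and
\[
H_R(x)=\sum_j\int_{-3R}^0\chi_j(q(s))\,w(s)\,h^j(xe^{-s})\,ds .
\]
We claim that $H_R>0$ on $[0,1)$ when $R$ is large. For $-3R\le s<0$,
\[
\frac{H_R(e^s)}{w(s)}=\sum_j\int_0^{-s}\chi_j(q(s+\eta))\,\exp\Big(-\int_s^{s+\eta}q\Big)\,h^j(e^{-\eta})\,d\eta .
\]
For $-R\le s<0$ this is positive by \eqref{eq:qplus}. For $-3R\le s\le-R$ it differs from $\sum_j\chi_j(q(s))\hat h^j(q(s))$ by an error that tends to zero uniformly as $R\to\infty$. This is because the integrands are bounded by $Ce^{-q_-\eta}$ and $q$ has Lipschitz constant $O(1/R)$. So it is positive by \eqref{eq:pou}. Finally, uniformly for $x\in[0,1]$,
\[
\frac{H_R(xe^{-3R})}{w(-3R)}=\int_0^\infty e^{-q_-\eta}h_-(xe^{-\eta})\,d\eta+O(e^{-q_-R}),
\]
which is positive by \eqref{eq:qminus}. This proves the claim.

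Fix such an $R$. The Riemann sums for $H_R$ converge uniformly on $[0,x_*]$, so one of them is positive there. After zero terms are dropped, it has the form $\sum_kn_k\beta_kh_k(x/\beta_k)$, with $n_k>0$ and $\beta_k=e^{s_k}\le1$. If $\beta_k\ge x_*$, then $s_k>-R$ and so $h_k=h_+$. Perturb the $n_k$ to rational numbers, clear denominators, and repeat each pair $n_k$ times.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}(ii).}
The Laplacian will be $\LL_0+\LL_1(t)$. The constant part $\LL_0$ supplies the required connectivity while damping the chosen signals as little as possible. The part $\LL_1(t)$ comes from Lemma~\ref{lem:flow}.

\medskip\noindent\textbf{Step 1.} We construct grounded graphs with spectral gap at least $\lambda_F$ that damp a suitable vector in $L^p$ at a rate close to $\kappa_p\lambda_F$. They imitate the geometry of hyperbolic space, whose $L^p$ spectrum involves the same factor \cite{DST}.

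Let $\rho>1$ be rational, let $n\ge1$, and put $\gamma_0=\lambda_F/(\sqrt\rho-1)^2$. A \emph{ladder} has layers $\ell=0,\dots,n$ of integer sizes $N_\ell=N_0\rho^\ell$. Every node of layer $\ell<n$ is joined to every node of layer $\ell+1$ with weight $\gamma_0/N_\ell$. Every node of layer $n$ is joined with weight $\gamma_0\rho$ to a ground, which is held at $0$. Let $A$ be the grounded Laplacian. On vectors that are constant on layers,
\[
(Aa)_\ell=\gamma_0(a_\ell-a_{\ell-1})+\gamma_0\rho\,(a_\ell-a_{\ell+1}),\qquad a_{-1}:=a_0,\quad a_{n+1}:=0 .
\]
For $a_\ell=\rho^{-\ell/p}$ this gives
\[
\frac{(Aa)_\ell}{a_\ell}=\gamma_0(\rho^{1/p}-1)(\rho^{1-1/p}-1)+\gamma_0(\rho^{1/p}-1)\mathbf 1_{\{\ell=0\}}+\gamma_0\rho^{1-1/p}\mathbf 1_{\{\ell=n\}} .
\]
When $p=2$ the right side is at least $\lambda_F$. The off-diagonal entries of $A$ are nonpositive, so Gershgorin's theorem, applied to $\diag(a)^{-1}A\diag(a)$, shows that
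\begin{equation}\label{eq:ladgap}
w^TAw\ge\lambda_F\,|w|^2\qquad\text{for all }w .
\end{equation}
For general $p$ we have $N_\ell a_\ell^p=N_0$ for all $\ell$. Letting $n\to\infty$ and then $\rho\to1$, we obtain
\begin{equation}\label{eq:ladp}
\frac{\sum_ia_i^{p-1}(Aa)_i}{\sum_ia_i^p}\ \longrightarrow\ \lambda_F\lim_{\rho\to1}\frac{(\rho^{1/p}-1)(\rho^{1-1/p}-1)}{(\sqrt\rho-1)^2}=\kappa_p\lambda_F ,
\end{equation}
where the sums run over the nodes.

\medskip\noindent\textbf{Step 2.} We place signals on ladders and verify the hypotheses of Lemma~\ref{lem:mix}.

The quotient in \eqref{eq:theta} is continuous under bounded almost everywhere convergence of $(y,v)$, as long as $y$ stays in a compact subinterval of $U$. It is also continuous under a linear rescaling of time in $(y,v)$. Using Fej\'er means and small perturbations, we may therefore restrict the supremum to trigonometric polynomials $y,v$ with a common rational period and with $v$ nonconstant.

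A \emph{block} consists of a model $F$, such a pair $(y,v)$, a ladder for $\lambda_F$, and a positive vector $a$ on the ladder with $\max_{i,t}|a_iv(t)|\le1$. To its nodes we attach the signals
\begin{equation}\label{eq:ub}
y_i=y,\qquad u_i=a_iv,\qquad b_i=T_{y}u_i-\dot u_i-(Au)_i .
\end{equation}
Thus $b_i$ is the current that additional edges must remove from node $i$ if $u$ is to solve the linearized equations. The \emph{flux} of the block is
\[
h(x)=\sum_i\avg{\mathbf 1_{\{|u_i|>x\}}\,\sgn(u_i)\,b_i},\qquad x\ge0 .
\]
It vanishes for $x\ge1$. It is continuous because $v$ takes each value finitely often in a period. Multiplying $a$ by $\beta\in(0,1]$ changes the flux to $\beta h(x/\beta)$. Let $\mathcal H$ be the set of all fluxes.

(a) Since $\avg{\phi_p(v)\dot v}=0$, Fubini's theorem gives
\[
(p-1)\,\hat h(p-1)=\sum_i\avg{\phi_p(u_i)\,b_i}=\avg{\phi_p(v)T_yv}\sum_ia_i^p-\avg{|v|^p}\sum_ia_i^{p-1}(Aa)_i .
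\]
Given $p$, choose $F$ with $\theta_F(p)>\kappa_p\lambda_F$. By \eqref{eq:theta} and \eqref{eq:ladp}, the right side is positive for a suitable block.

(b) Let $F_0$ be locally active and write $\lambda_0=\lambda_{F_0}$. Choose $y_0$ and $\omega>0$, with $2\pi/\omega$ rational, such that $\alpha=\re\widehat T_{y_0}(\mathrm i\omega)>0$. For $y\equiv y_0$ and $v=\cos\omega t$ we have $T_yv-\dot v=\alpha\cos\omega t+\alpha'\sin\omega t$ for some $\alpha'$. Take the ladder with $n=1$, $\rho=4$, and $N_0=1$, so that $\gamma_0=\lambda_0$. With layer values $(a_0,a_1)=(1,\delta)$, the flux satisfies
\[
h_-(0)=\avg{|v|}\big(\alpha(1+4\delta)-16\lambda_0\delta\big),
\]
which is positive for small $\delta>0$.

(c) Use the same data with $(a_0,a_1)=(1,1-\delta)$, where $0<\delta<1$ and $4\lambda_0\delta<\alpha$. We call this the \emph{top block}. At its node in layer $0$ we have $u=\cos\omega t$ and $b=(\alpha-4\lambda_0\delta)\cos\omega t+\alpha'\sin\omega t$. Hence there is $x_*\in(1-\delta,1)$ such that, at every node of this block,
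\begin{equation}\label{eq:top}
\sgn(u_i(t))\,b_i(t)>0\qquad\text{whenever }|u_i(t)|\ge x_* .
\end{equation}
In particular, its flux $h_+$ is positive on $[x_*,1)$.

Lemma~\ref{lem:mix} now provides a finite collection of scaled blocks whose total flux $H$ is positive on $[0,x_*]$. Property \eqref{eq:top} holds at every node of the collection. Indeed, $|u_i|\ge x_*$ can occur only in a copy of the top block, and that copy is scaled by a factor $\beta_k\le1$.

\medskip\noindent\textbf{Step 3.} We assemble the constant graph.

Let $\tau$ be a common period of all the signals. Take $M$ copies of the collection, and shift the signals $y_i,u_i,b_i$ of the $l$-th copy in time by $l\tau/M$. Then add a mirror image of every block. The mirror $\bar\imath$ of a node $i$ has the same model and carries the signals
\[
y_{\bar\imath}=y_i,\qquad u_{\bar\imath}=-u_i,\qquad b_{\bar\imath}=-b_i .
\]
Finally, replace the ground by two nodes $o$ and $\bar o$, which have the model $F_0$ and the signals $y\equiv y_0$ and $u=b=0$. Each edge to the ground is split into two edges of half the weight, one to $o$ and one to $\bar o$. The clusters are the pairs $\{i,\bar\imath\}$, including $\{o,\bar o\}$.

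Let $\LL_0$ be the Laplacian of this graph, and let $\Pi$ be the permutation matrix that exchanges the two nodes of every cluster. Then $\LL_0$ commutes with $\Pi$, and all its edges join different clusters. Also
\begin{equation}\label{eq:b}
b_i=T_{y_i}u_i-\dot u_i-(\LL_0u)_i\qquad\text{at every node,}
\end{equation}
since at $o$ and $\bar o$ the contributions of mirror nodes cancel.

Suppose that $w_o+w_{\bar o}=0$. Then $w^T\LL_0w$ is the sum of the forms $w^TAw$ over all ladders, plus $w_o^2$ times the total weight of the ground edges. That weight exceeds $2\lambda_0$, because $H(x_*)>0$ forces a top block to be present. So, by \eqref{eq:ladgap}, the inequality \eqref{eq:conn} holds for $\LL_0$ on the whole hyperplane $w_o+w_{\bar o}=0$. Consequently, \eqref{eq:conn} holds for every graph obtained by adding nonnegative weights to $\LL_0$. If $\lambda$ is a single number, the Courant-Fischer theorem also gives $\bar\lambda^{(2)}\ge\lambda$ for every such graph.

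\medskip\noindent\textbf{Step 4.} We show that \eqref{eq:upper} holds when $M$ is large.

Clearly $\sum_ib_i=0$. Let $S$ be an upper set of $u(t)$, and let $x=\min_{i\in S}u_i(t)$. If $x<0$, replace $S$ by the mirror image of its complement. This is an upper set with the same sum of the $b_i$ and with a positive minimum. So we may assume $x\ge0$. If $x\ge x_*$, every term of the sum is positive by \eqref{eq:top}.

Let $0\le x\le x_*$. A nonconstant trigonometric polynomial takes each value a bounded number of times per period. Hence the number of nodes with $u_i(t)=x$ is bounded independently of $M$, $t$, and $x$. The sum of $b_i(t)$ over the nodes with $u_i(t)>x$ is
\[
\sum_{l=1}^M\Gamma_x(t+l\tau/M),\qquad\text{where}\quad\Gamma_x=\sum_i\mathbf 1_{\{|u_i|>x\}}\sgn(u_i)\,b_i
\]
and the last sum runs over the original collection. The function $\Gamma_x$ has mean $H(x)$, and its variation over a period is bounded uniformly in $x$. Therefore
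\[
\sum_{i\in S}b_i(t)=MH(x)+O(1),
\]
uniformly in $t$ and $S$. Since $\min_{[0,x_*]}H>0$, this is positive for large $M$. We fix such an $M$.

\medskip\noindent\textbf{Step 5.} We construct the periodic solution.

For small $\delta>0$, let $Y^i=y_i+\delta u_i$, let $Z^i$ be its periodic response, and put $n_i=f(Y^i,Z^i)-\dot Y^i$, using the model of node $i$. Define
\[
b_i^\delta=\frac{n_i-n_{\bar\imath}}{2\delta}-(\LL_0u)_i .
\]
Then $\Pi b^\delta=-b^\delta$. The periodic response is differentiable in $\delta$, uniformly in $t$, and its derivative at $\delta=0$ is the function $\zeta$ of \eqref{eq:T}. So \eqref{eq:b} shows that $b^\delta\to b$ uniformly as $\delta\to0$. For small $\delta$, Lemma~\ref{lem:flow} gives a periodic Laplacian with $\LL_1u=b^\delta$. Replacing it by $\frac12(\LL_1+\Pi\LL_1\Pi)$ preserves this equation, so we may assume that it commutes with $\Pi$.

The Laplacian $\LL=\LL_0+\LL_1$ commutes with $\Pi$, which implies \eqref{eq:cie}. It satisfies \eqref{eq:conn} by Step 3. Since $Y-\Pi Y=2\delta u$, we have
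\[
(\LL Y-n)-\Pi(\LL Y-n)=2\delta\,\LL u-(n-\Pi n)=0 .
\]
We may therefore define the cluster inputs by $I_r=(\LL Y-n)_i$ for $i\in\Cl_r$. With these inputs, $(Y^i,Z^i)$ is a periodic solution of \eqref{eq:net}. It does not synchronize, because $Y^i-Y^{\bar\imath}=2\delta u_i$.

For the unstable synchronized solution, let $\sigma>0$. Let $\zeta_i$ be the periodic solution of $\dot\zeta_i=(g_z-\sigma I)\zeta_i+g_yu_i$ along $y_i$ and its periodic response. In place of $b^\delta$, use the vector with entries
\[
f_yu_i+f_z\zeta_i-\dot u_i-\sigma u_i-(\LL_0u)_i .
\]
It changes sign under $\Pi$ and tends to $b$ uniformly as $\sigma\to0$. Construct $\LL$ as before, and define the inputs as above with $\delta=0$. Then the $y_i$ and their periodic responses form a synchronized periodic solution, and $e^{\sigma t}(u_i,\zeta_i)$ solves its variational equation. This perturbation has zero sum on each cluster, and its Floquet multiplier is $e^{\sigma\tau}>1$. \qed

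\section{Reduction of the Threshold}\label{sec:reduction}

In \eqref{eq:star} the models interact only through the shared exponent $p$. As a result, the cost of heterogeneity is decided by two models at a time.

\begin{proposition}\label{prop:pairs}
Under the hypotheses of Corollary~\ref{cor:main}, $\lambda^*(\FF)=\max_{F,F'\in\FF}\lambda^*(\{F,F'\})$, where each term is defined by \eqref{eq:star}.
\end{proposition}

\begin{proof}
The left side is clearly at least the right side, which is positive by \eqref{eq:lower}. By the Riesz-Thorin theorem, $\log\|I+hT_y\|_{L^{1/s}}$ is convex in $s\in(0,1)$. Dividing by $h$, letting $h\to0^+$, and taking the supremum over $y$ shows that $\theta_F(1/s)$ is convex in $s$. Since $\kappa_{1/s}=4s(1-s)$ is concave, the sets $\{s:\theta_F(1/s)<\kappa_{1/s}\lambda\}$ are intervals when $\lambda>0$. If $\lambda$ exceeds the right side, these finitely many intervals meet pairwise. They then have a common point, so $\lambda^*(\FF)\le\lambda$.
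\end{proof}

The clamp index is bounded by ordinary matrix measures, with a separate weight for each model. For a class of planar nodes this bound is exact.

\begin{proposition}\label{prop:matrix}
Let $F$ satisfy Assumption~\ref{ass}, and let $1<p<\infty$.
\begin{enumerate}
\item[\rm(a)] If $Q=\diag(1,Q_0)$ is invertible and $\mu_{p,Q}[J_F(X)-\theta D]\le0$ for all $X$, then $\theta_F(p)\le\theta$.
\item[\rm(b)] Let $Z=\R$, $f=f_0(y)+bz$, and $g=g_0(y)-dz$, where $b\ne0$, $d>0$, and $g_0$ is nonconstant. If $\theta=\theta_F(p)$ is finite, then a matrix $Q$ as in {\rm(a)} exists. Consequently,
\begin{equation}\label{eq:planar}
\theta_F(p)=\inf_{k>0}\ \sup_{y\in U,\ x\in\R}\Big[f_0'(y)+bx+k\,\phi_p(x)\big(g_0'(y)-dx\big)\Big].
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:lumer}, the signals in \eqref{eq:T} satisfy $\phi_p(v)T_yv+\frac1p\frac{d}{dt}\|Q_0\zeta\|_p^p\le\theta|v|^p$. Now average over a period.

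(b) Put $A(y,x)=f_0'(y)+bx-\theta$ and $B(y,x)=\phi_p(x)(g_0'(y)-dx)$. Take two points $(y_1,x_1)$ and $(y_2,x_2)$, with values $A_l,B_l$, such that $B_1>0>B_2$. Let $(y,v)$ alternate between $(y_1,1/x_1)$ and $(y_2,1/x_2)$, for fractions $t_l$ of the period proportional to $|x_l|^p/|B_l|$. Then
\[
\avg{g_0'(y)v}-d=\sum_lt_l|x_l|^{-p}B_l=0,
\]
so $\zeta\to1$ uniformly as the period tends to zero. In this limit, the inequality $\avg{\phi_p(v)(T_yv-\theta v)}\le0$ becomes $\sum_lt_l|x_l|^{-p}A_l\le0$, that is,
\[
A_2/|B_2|\le-A_1/B_1 .
\]
Let $k=\sup_{B<0}A/|B|$. Since $g_0$ is nonconstant, $B$ is positive somewhere, and so $k$ is finite. Taking $|x|$ large with $bx>0$ shows that $k>0$. We now have $A+kB\le0$ wherever $B\ne0$, and hence everywhere by continuity. By homogeneity, with $x=\zeta/v$, this is equivalent to $\mu_{p,Q}[J_F-\theta D]\le0$ for $Q=\diag(1,k^{1/p})$. Together with (a), this proves \eqref{eq:planar}.
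\end{proof}

\begin{remark}
In Proposition~\ref{prop:ADDL}, the condition on $P^2D+DP^2$ forces $P$ to be block diagonal. By part (a), the hypothesis of that proposition then gives $\theta_{F_r}(2)<\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)}$. For bounded solutions of \eqref{eq:net} under Assumption~\ref{ass}, it is thus covered by the case $p=2$ of Theorem~\ref{thm:main}(i).
\end{remark}

\section{Application to heterogeneous neuronal oscillators}\label{sec:app}

The FitzHugh-Nagumo (FN) model has $U=Z=\R$ and
\[
f(y,z)=y-\tfrac13y^3-a-z,\qquad g(y,z)=\epsilon(y-bz),\qquad b,\epsilon>0 .
\]
The standard Hindmarsh-Rose (HR) model has $U=\R$, $Z=\R^2$, and
\[
f(y,z)=-y^3+3y^2+z_1-z_2,\qquad g(y,z)=\big(1-5y^2-z_1,\ \epsilon(s(y-y_R)-z_2)\big),\qquad s,\epsilon>0 .
\]

\begin{proposition}\label{prop:FN}
Let $\FF$ be a finite set of FN and HR models, with any values of the parameters above. Put $\lambda_F^*=1$ for FN models and $\lambda_F^*=3$ for HR models.
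\begin{enumerate}
\item[\rm(a)] If $\lambda_F>\lambda_F^*$ for all $F$, then every solution of every $\lambda$-connected network with bounded inputs synchronizes in clusters exponentially.
\item[\rm(b)] If $\lambda_F<\lambda_F^*$ for some $F$, then some periodic $\lambda$-connected network has a periodic solution that does not synchronize in clusters.
\item[\rm(c)] If $\FF$ consists of one FN model and $\lambda<1$, the network in {\rm(b)} can be chosen with all inputs equal to the constant $a$ and with $\bar\lambda^{(2)}(t)\ge\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:matrix}(a) with $p=2$. For FN, take $Q^2=\diag(1,1/\epsilon)$. The quadratic form of $Q^2J_F$ at $(v,\zeta)$ is
\[
(1-y^2)v^2-b\zeta^2\le v^2 .
\]
For HR, take $Q^2=\diag(1,1/10,1/(\epsilon s))$. The form is
\[
3v^2-\Big(3(1-y)^2v^2-(1-y)v\zeta_1+\tfrac1{10}\zeta_1^2\Big)-\tfrac1s\zeta_2^2\le3v^2 .
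\]
Thus $\theta_F(2)\le\lambda_F^*$.

With bounded inputs, all solutions are bounded by the usual semipassivity argument \cite{Steur}. In the derivative of $\frac12\sum_i|QX^i|^2$, the coupling contributes $-y^T\LL y\le0$. The dominant terms at each node are $-\frac13y^4-bz^2$ for FN and $-y^4-\frac12y^2z_1-\frac1{10}z_1^2-\frac1sz_2^2$ for HR, and both are negative definite in $(y^2,z)$. Part (a) now follows from Theorem~\ref{thm:main}(i).

Next, $f_y=\lambda_F^*$ at $y_0=0$ for FN and at $y_0=1$ for HR. Letting $\omega\to\infty$ in \eqref{eq:lower} shows that both models are locally active and that $\theta_F(p)\ge\lambda_F^*$ for all $p$. Since $\kappa_p\le1$, Theorem~\ref{thm:main}(ii) gives (b).

For (c), we can use $y\equiv y_0=0$ and $v=\cos\omega t$, with $\omega$ large, in every block. The maps $f+a$ and $g$ are odd. So in Step 5 both $\LL Y$ and $n+a\mathbf 1$ change sign under $\Pi$, while $\LL Y-n$ is fixed by $\Pi$. This forces $I_r=a$.
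\end{proof}

\begin{remark}
For FN networks, Proposition 4 of \cite{ADDL} requires $\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)}>1+\alpha_r$, with the coupling gain absorbed into the weights. The terms $\alpha_r\ge0$ account for differences among the time scales $\epsilon$. Proposition~\ref{prop:FN} shows that these terms can be dropped. It also shows that, once weights may vary in time, the constant $1$ cannot be lowered for any choice of the parameters.
\end{remark}

\subsection{Examples}

For FN and HR neurons the best exponent is $p=2$. To see the role of the other exponents, consider a diffusing species that binds to an immobile buffer:
\begin{equation}\label{eq:buffer}
f(y,z)=m(y)-h(y)+z,\qquad g(y,z)=h(y)-z,\qquad h(y)=\tfrac92(y+\sin y).
\end{equation}
Here $U=Z=\R$, and the net production $m$ is any smooth function with $m'\le\alpha$ everywhere and $m'=\alpha$ on $[0,\pi]$. The derivative $h'$ takes values in $[0,9]$ and attains both ends on $[0,\pi]$. Writing $k=\varrho^{1-p}$ in \eqref{eq:planar}, we obtain
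\[
\theta(p)=\alpha+\inf_{\varrho>0}\ \max_{c\in\{0,9\}}\ \sup_{x\in\R}\ \big(\phi_p(x/\varrho)-1\big)(c-x).
\]
For $p=2$ the inner supremum is $(c-\varrho)^2/(4\varrho)$, and the best choice is $\varrho=9/2$. For $p=3/2$ we use the same $\varrho$. Negative $x$ give negative values, so we put $x=\varrho\xi^2$ with $\xi\ge0$. The two cases become $\frac92\xi^2(1-\xi)$ and $\frac92(\xi-1)(2-\xi^2)$, and both are at most $2/3$. Hence
\begin{equation}\label{eq:values}
\theta(2)=\alpha+\tfrac98,\qquad\theta(\tfrac32)\le\alpha+\tfrac23,\qquad\kappa_{3/2}=\tfrac89 .
\end{equation}

\begin{example}[The passivity bound is not the threshold]\label{ex:one}
Let $\alpha=1/9$. The model is locally active, since $\widehat T_0(0)=1/9$. By \eqref{eq:values},
\[
\lambda^*\le\tfrac78<\tfrac{89}{72}=\theta(2).
\]
So all bounded solutions of all $1$-connected networks of these nodes synchronize in clusters, although at connectivity $1$ no matrix $P$ satisfies the hypothesis of Proposition~\ref{prop:ADDL}.
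\end{example}

\begin{example}[A mixture can need more than either component]
Let $\FF$ consist of an FN model and the model of Example~\ref{ex:one}. Their separate thresholds are $1$ and at most $7/8$. A clamp index is a supremum of continuous functions of $p$, so it is lower semicontinuous. Hence the index of the buffer model exceeds $9/8$ on a neighborhood of $p=2$. Outside that neighborhood, $\theta_{\rm FN}(p)/\kappa_p\ge1/\kappa_p$ stays above a constant larger than $1$. Thus $\lambda^*(\FF)>1$. For $1<\lambda<\lambda^*(\FF)$, bounded solutions synchronize in every $\lambda$-connected network built from either model alone, but not in every mixed one.
\end{example}

\begin{example}[The gap can be arbitrarily large]
Take \eqref{eq:buffer} with $\alpha=-3/4$ and multiply its vector field by $M>0$. This rescales time, and so it multiplies the clamp index by $M$. By \eqref{eq:values}, the new model has $\theta(2)=3M/8$ and $\theta(3/2)<0$. Combine it with a fixed FN model. For the latter, Young's inequality gives $\|\zeta\|_p\le\|v\|_p/b$ in \eqref{eq:T}, so $\theta_{\rm FN}(p)\le1+1/b$. Therefore
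\[
1\le\lambda^*\le\tfrac98\big(1+1/b\big)\qquad\text{for every }M,
\]
whereas the passivity bound is at least $3M/8$.
\end{example}

\section{Conclusion}

We have determined the connectivity that guarantees cluster synchronization of bounded solutions in all undirected, time-varying, cluster-input-equivalent networks of voltage-coupled nodes, provided that the nodes contract under voltage clamp and one model is locally active. The answer is computed from single nodes. It shows that the $L^p$ contraction tests, with connectivity discounted by $4(p-1)/p^2$, leave no gap, and that heterogeneity matters only because all models must pass the test with the same exponent. Three questions remain open. One is the threshold for constant graphs, which can be smaller. Another is the case of coupling through several variables, where the sorting argument in Lemma~\ref{lem:poincare} is not available. The last is how large a network must be in order to lose synchrony at a given distance below $\lambda^*$.

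\end{document}
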